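# Union support recovery with arbitrary designs: a computational threshold for the rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In multivariate regression, $K$ responses are regressed on the same $p$ covariates, and *union support recovery* asks for the $s$ covariates that affect at least one response. We ask how diverse the responses must be for this problem to be solvable in polynomial time for every design in general position. The answer is governed by the *rank deficiency* $k=s-\operatorname{rank}(B^*)$ of the coefficient matrix. The case $k=0$ is classical, and its known extension takes time about $p^k$. For each integer $D$, we give a deterministic algorithm with running time $p^{D+O(1)}$ that uses $n>s+2p^{1/D}$ noiseless observations, selects no inactive covariate, and misses fewer than $(3k)^D$ active ones. It is exact under a general position condition on the coefficients, and it tolerates inverse polynomial noise. Under the planted dense subhypergraph conjecture, neither exponent can be improved for any $D\ge2$. Hence, when $\log p/\log n$ tends to such an integer, efficient recovery has a threshold where the parameter $\theta=(\log s\,\log n)/(\log k\,\log p)$ equals one. The same method recovers a $k$-dimensional subspace of $\mathbb R^n$ from an inlier fraction $(6k/n)^D$ among adversarial outliers in general position, given $(3k)^D$ inliers. The previous worst-case guarantee required a fraction $k/n$.

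## 1 Introduction

Much of multi-task learning rests on the idea that regressions with common relevant variables are easier to solve together than apart. Obozinski, Wainwright and Jordan [17] quantified this idea for the model

$$Y=XB^*+W,\tag{1}$$

where $X\in\mathbb R^{n\times p}$ is the design, $W\in\mathbb R^{n\times K}$ is noise, and $B^*\in\mathbb R^{p\times K}$ has $s$ non-zero rows. They showed that $\ell_1/\ell_2$ regularization can reduce the sample size by a factor of up to $K$, and that the gain comes from the diversity of the regression vectors. Their analysis needs an incoherent design, and they leave open how far the benefit extends over design covariances.

This paper considers the strongest form of that question: when can diversity of the responses replace incoherence altogether? For a single response, selecting variables under an arbitrary design is hard even approximately [12, 16]. The recent positive result for arbitrary designs in [5] requires a random support. At the other extreme, suppose that $W=0$ and that $B^*$ has rank $s$. The columns of $Y$ then span the same space as the active covariates, and the MUSIC algorithm [10] reads off the support from $s+1$ observations for any design in general position.

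Little is known between these extremes. If the rank is $s-k$, one can guess $k$ active covariates and finish with MUSIC [14, 15], at a cost of about $p^k$. For $k>0$, the guarantees for efficient rank-aware methods [8, 14, 15] assume restricted isometry or a random design. One can also project out the responses, which puts the active covariates in a hidden $k$-dimensional subspace. The algorithm of Hardt and Moitra [13] finds that subspace in the worst case, but only if $n\gtrsim pk/s$. Bhaskara, Chen, Perreault and Vijayaraghavan [4] go beyond this bound using tensor powers, provided that the points have been randomly perturbed.

Our main contribution is a polynomial-time algorithm for polynomially large deficiency that requires no randomness in the design, the support or the coefficients. We also prove a conditional converse. Both results are described by the *control parameter*

$$\theta(n,p,s,k):=\frac{\log s\,\log n}{\log k\,\log p}.\tag{2}$$

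When $\log p/\log n$ tends to an integer $D\ge2$, almost the whole support can be found if $\theta>1$, and almost none of it can be found efficiently if $\theta<1$. For other limits the two bounds differ by a rounding.

The parameter (2) compares two log-densities, in the sense of work on dense subgraphs and subhypergraphs [3, 6]. The algorithms there guess a few elements of the hidden object and intersect their neighborhoods. We borrow that strategy. What is new is that it works for an arbitrary set of real vectors, provided that the geometry is recomputed after each guess.

Section 2 states the results and their consequences. Section 3 proves the main theorem, and Section 4 proves the converse.

### 1.1 Notations

The columns of $X$ are $x_j$, and the rows of $B^*$ are $\beta_j^*$. For a subspace $F$, we write $\Pi_F$ and $\Pi_F^\perp$ for the orthogonal projections onto $F$ and its complement. For weights $w\in\mathbb R_+^p$, we put $w(R)=\sum_{j\in R}w_j$ and $|w|=\sum_jw_j$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$. Running times count real arithmetic operations, with the singular value decomposition as a primitive.

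## 2 Main result and some consequences

The main theorem is deterministic. We scale the columns of $X$ to unit length and make four assumptions.

$(A0)$ **Sparsity:** The non-zero rows of $B^*$ are indexed by a set $S$ of size $s$.

$(A1)$ **General position:** There are an integer $q$ and a number $\delta>0$ such that $\|Xv\|_2\ge\delta\|v\|_\infty$ whenever $v$ has at most $q$ non-zero entries.

$(A2)$ **Bounded noise:** $\|W\|_2\le\omega$.

$(A3)$ **Effective rank:** At least $s-k$ singular values of $XB^*$ exceed $8q\omega/\delta$, where $1\le k\le s$.

When $\omega=0$, the value of $\delta$ plays no role. In that case $(A1)$ says that any $q$ columns are linearly independent, and $(A3)$ says that $\operatorname{rank}(XB^*)\ge s-k$.

### 2.1 Statement of main result

Let $\eta:=\delta/(4q)$ if $\omega>0$, and let $\eta:=0$ if $\omega=0$. Define

$$L(\eta):=1+2\log\frac1{2\eta}\quad(\eta>0),\qquad L(0):=2.$$

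The algorithm has two tuning parameters, an integer $D\ge1$ and a number $m\ge1$. They determine

$$h:=(3k)^D\max\{1,\;p/m^D\}.\tag{3}$$

For exact recovery, we use the following strengthening of the minimal row norm:

$$\Delta_h(B^*):=\min_{i\in R\subseteq S,\ |R|<h}\operatorname{dist}\big(\beta_i^*,\ \operatorname{span}\{\beta_l^*:l\in R\setminus\{i\}\}\big).$$

**Theorem 1.** *Assume $(A0)$–$(A3)$ and $q>s+mL(\eta)$. There is a deterministic algorithm with running time $Dp^{D-1}\operatorname{poly}(n,p,K)$ whose output $\widehat S$ satisfies the following.*

- *(a) $\widehat S\subseteq S$ and $|S\setminus\widehat S|<h$.*
- *(b) If $\Delta_h(B^*)>4\omega/\delta$, then $\widehat S=S$.*

*The algorithm does not need $s$ or $k$. It uses $q$, $\delta$ and $\omega$ only when there is noise.*

**Remarks:** Take $W=0$, $m=p^{1/D}$, and a design in which any $n$ columns are independent. This last property holds almost surely for Gaussian rows with any covariance $\Sigma\succ0$. The sample size condition becomes

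$$n>s+2p^{1/D},$$

and fewer than $(3k)^D$ active covariates are missed, simultaneously for all $B^*$. None is missed if any $(3k)^D$ non-zero rows of $B^*$ are linearly independent. With noise, the conditioning of the design enters the required $q$ only through a logarithm.

### 2.2 Some consequences

We first turn to Gaussian designs, under the scaling

$$p=\Theta(n^a),\qquad s=\Theta(n^b),\qquad k=\lfloor n^c\rfloor,\qquad 0<c<b<1<a.\tag{4}$$

The control parameter then tends to $\theta=b/(ac)$. The rows of $X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma_{jj}=1$, and the entries of $W$ are i.i.d. $N(0,\sigma^2)$. Let $C_{\min}$ be a known lower bound on the eigenvalues of all $n\times n$ principal submatrices of $\Sigma$.

**Corollary 1 (Ill-conditioned Gaussian designs).** *Suppose that $C_{\min}\ge n^{-C}$ for some constant $C$, and that $s-k$ singular values of $B^*$ exceed $\sigma(n+\sqrt{nK})/C_{\min}$, with $\sigma$ known. If $\theta>\lceil a\rceil/a$, then with probability tending to one a polynomial-time algorithm returns $\widehat S\subseteq S$ with $|\widehat S|=(1-o(1))s$.*

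*Proof.* Take $q=\lfloor n/\log^2n\rfloor$, $m=n/\log^4n$ and $D=\lceil a\rceil$. The standard bounds on the extreme singular values of Gaussian matrices, with a union bound over supports, give with high probability

$$\tfrac12\|\Sigma^{1/2}v\|_2\le \|Xv\|_2/\sqrt n\le2\|\Sigma^{1/2}v\|_2\quad\text{for all $q$-sparse } v,$$

as well as $\|W\|_2\le\omega:=2\sigma(\sqrt n+\sqrt K)$. After the columns are normalized, $(A1)$ holds with $\delta=\sqrt{C_{\min}}/4$, and $(A3)$ holds as soon as $128q\le n$. Since $L(\eta)=O(\log n)$, we have $q>s+mL(\eta)$ for large $n$. Finally, $h\le n^{cD+o(1)}=o(s)$. ∎

The converse rests on a standard average-case problem. Fix exponents $1<\nu<\mu$ and $0<\gamma<1/2$, and an integer $r\ge2\mu$. In the *null model*, each $r$-subset of $N$ vertices is an edge independently with probability $N^{\mu-r}$. In the *planted model*, each vertex first joins a hidden set with probability $N^{\gamma-1}$, and the edge probability inside that set is raised to $N^{\gamma(\nu-r)}$.

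**Conjecture 1 (Planted dense subhypergraph).** *For any such parameters, no randomized polynomial-time test distinguishes the two models with error probabilities tending to zero.*

This is the planted form of the dense-versus-random conjecture [3, 6]. Dhawan, Mao and Wein [9] prove the corresponding statement for low-degree polynomial tests.

**Theorem 2.** *Assume Conjecture 1, and consider the scaling (4) with $a\ge2$ and $\theta<1$. There is a constant $C$ with the following property. Consider the noiseless Gaussian problems in which $C_{\min}\ge n^{-C}$, $\operatorname{rank}(B^*)\ge s-k$, and the non-zero singular values of $B^*$ lie in $[n^{-C},n^C]$. No randomized polynomial-time algorithm returns, with probability tending to one along every sequence of these problems, a set of at most $n$ covariates containing more than $k$ active ones. This holds even if $\Sigma$ and $s$ are given.*

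Note that $k=o(s)$, and that exhaustive search solves these problems exactly. For integer $a\ge2$, Corollary 1 and Theorem 2 thus locate an all-or-nothing computational threshold at $\theta=1$.

Two further consequences follow from the geometric statement behind Theorem 1, which we prove in Section 3.1.

**Proposition 1.** *Let $z_1,\dots,z_p\in\mathbb R^n$ have norm at most one, and let $0\le\eta<1/2$. In time $Dp^{D-1}\operatorname{poly}(n,p)$ one can compute a list of at most $Dp^{D-1}$ subspaces, each of dimension at most $mL(\eta)$, with the following property. Let $k\ge1$, and let $R$ be any set of at least $h$ indices, with $h$ as in (3), whose points lie within distance $\eta$ of a common subspace of dimension at most $k$. Then some listed subspace is within distance $2\eta$ of at least $k+1$ of these points.*

**Corollary 2 (Robust subspace recovery).** *Among $p$ points in $\mathbb R^n$, suppose that $s\ge(3k)^D$ are inliers, which lie in a $k$-dimensional subspace $V$, and that any $k$ inliers span $V$. Given $k$ and $s$, the following can be done in time $Dp^{D-1}\operatorname{poly}(n,p)$.*

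- *(a) For arbitrary outliers, one can list subspaces of dimension at most $6k(p/s)^{1/D}$, one of which contains $V$.*
- *(b) Suppose that any set of at most $n$ points containing at most $k$ inliers is linearly independent. If $s/p>(6k/n)^D$, one can find $V$.*

*Proof.* Apply Proposition 1 with $\eta=0$ and $m=3k(p/s)^{1/D}$, so that $h=s$. This gives (a). In (b), every listed subspace has dimension less than $n$. A minimal dependent set of points inside such a subspace has size at most $n$, so it consists of $k+1$ inliers and spans $V$. At least one listed subspace contains a dependent set. ∎

The hypothesis in (b) is the general position condition of Hardt and Moitra [13], whose algorithm needs $s/p>k/n$. Their hardness result for smaller fractions concerns points that do not satisfy this condition. The power $(k/n)^D$ was obtained in [4] for randomly perturbed points, and Corollary 2 removes the perturbation.

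The last consequence concerns a support that is shared by only an unknown minority of the tasks.

**Corollary 3 (Unknown group of tasks).** *Suppose that $\alpha K\ge(3s)^D$ of the $K$ responses are noiseless regressions on a common set $S$ of $s$ covariates, and that any $s$ of their coefficient vectors are linearly independent. The other responses are arbitrary. If any $\lceil s+6s\alpha^{-1/D}\rceil$ columns of $X$ are independent, then all the coefficient vectors of the group can be recovered, given $s$ and $\alpha$, in time $DK^{D-1}\operatorname{poly}(n,p,K)$.*

*Proof.* Apply Corollary 2(a) to the columns of $Y$, with $V=\operatorname{span}(X_S)$. A listed subspace $F$ cont
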